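\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,tikz}

\newcommand{\B}{\mathbb{B}_4}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\fch}{\mathrm{fch}}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Sound}{\mathrm{Sound}}
\newcommand{\Hope}{\mathrm{Hope}}
\newcommand{\Ropt}{R_{\mathrm{opt}}}
\newcommand{\sad}{\sigma_{\mathrm{ad}}}
\newcommand{\p}{\mathtt{p}}
\newcommand{\Always}{\mathop{\boxdot}}
\newcommand{\Event}{\mathop{\dot\Diamond}}
\tikzset{pz/.style={draw,circle,minimum size=7mm},
         po/.style={draw,rectangle,minimum size=7mm}}

\begin{document}
\title{Learning-by-Construction Synthesis:\\ Deciding When a Worst-Case
Optimal Controller Can Learn Its Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Learning-by-Construction Synthesis}
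\institute{}
\maketitle

\begin{abstract}
An adaptive strategy for a robust LTL (rLTL) game enforces the best worst-case
value after every play prefix. It may still do worse than a controller that
knows the actual environment. We ask whether one adaptive strategy can be
optimal in the limit against every deterministic finite-state environment,
with no bound on its size. This means that no value above that of the play
remains attainable forever for an informed competitor that keeps the same
worst-case guarantee.

For finite turn-based arenas in which the play is observed, we show that this
problem is 2EXPTIME-complete. We also prove a transfer theorem. If a randomized
strategy succeeds with a fixed positive probability against all deterministic
finite-state environments, then for every countable class of stochastic
environments some deterministic adaptive strategy succeeds almost surely. If
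the competitors are finite-state, one computable strategy then succeeds against
all finite stochastic environments with hidden state. Finally, we characterize
the formulas that can be learned in every arena, and we decide whether one
strategy obtains the recoverable value of every deterministic finite-state
environment, a benchmark that does not depend on the play.
\end{abstract}

\section{Introduction}

Reactive synthesis treats the environment as an adversary. This is what makes
its guarantees dependable, but the environment that a controller actually meets
is usually another machine, with habits of its own and no interest in the
specification. A designer who knew that machine could often do much better than
the worst case. Ideally, the controller would find this out for itself at
runtime, without giving up any guarantee.

Robust Linear Temporal Logic (rLTL)~\cite{TN} makes ``better'' precise by
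assigning one of five truth values to each execution. Nayak, Neider, and
Zimmermann~\cite{NNZ} introduced two kinds of strategies for rLTL games.
\emph{Adaptive} strategies enforce the best possible value after every play
prefix, and so profit from each bad move of the environment. \emph{Strongly
adaptive} strategies also create opportunities for such moves. Neither notion
requires a strategy to draw conclusions from the environment's past behavior
about its future behavior. Their paper closes by asking for more general
notions of adaptation, based on observing the environment.

We study such a notion. Compare the controller with a competitor that knows the
environment, must keep the same worst-case guarantee, and may take over at any
time. The controller \emph{learns} the environment if the competitor's chance
of beating the controller's final value tends to zero. We want a single
strategy that is adaptive against all environments and learns every
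finite-state environment, however large.

There are two obstacles. First, learning needs infinite memory, already for the
formula ``always $p$''. So the solutions do not form a regular tree language,
and they cannot be obtained as the trees accepted by an automaton. Second, an
environment of unknown size is never known completely. Exploration may have to
go on forever, and it can destroy both the worst-case guarantee and the gains
already made. Hence, learning strategies need not exist.

Our main result is that one finite game, the \emph{advice game}, decides the
matter. For finite turn-based arenas in which the controller observes the play,
we obtain the following.
\begin{enumerate}
\item It is 2EXPTIME-complete to decide whether an adaptive strategy learns all
deterministic finite-state environments. In the same time, one can compute all
achievable guarantees of the form ``if $b$ remains attainable, obtain at least
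$g(b)$'' (Theorem~\ref{thm:complexity}).
\item There is a zero-one law (Theorem~\ref{thm:main}). If the controller loses
the advice game, then deterministic finite-state environments make the success
probability of every randomized strategy arbitrarily small. If it wins, then
every countable class of stochastic environments is learned almost surely by a
deterministic adaptive strategy, which we do not claim to be computable.
\item In the winning case, we also construct one computable adaptive strategy
that learns all finite stochastic environments with hidden state and arbitrary
real probabilities, relative to finite-state competitors
(Theorem~\ref{thm:main}).
\item A formula can be learned in every arena if and only if its automaton
avoids a pattern of three loops with three different values
(Theorem~\ref{thm:dilemma}). So the obstruction to learning is absent from
Boolean specifications.
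\item It is 2EXPTIME-complete to decide whether one strategy obtains, against
every deterministic finite-state environment, each value for which that
environment forgives wrong guesses (Theorem~\ref{thm:forgiving}).
\end{enumerate}

After fixing notation in Section~\ref{sec:prelim}, we treat the first three
results in Section~\ref{sec:learning}, and the other two in
Sections~\ref{sec:formulas} and~\ref{sec:forgiving}. Proofs that are not given
in the main part are in the appendix.

\paragraph*{Related Work.}
Good-enough synthesis~\cite{AK}, best-effort synthesis~\cite{ADR}, and adaptive
synthesis for multi-tier goals~\cite{DPZ} exploit favorable behavior of the
environment. Like the notions of Nayak et al., they are realized by
finite-state strategies, which cannot learn in our sense. Krishna et
al.~\cite{KMS} learn which GR(1) assumptions an environment satisfies, provided
that this set does not depend on which graceful strategy the controller uses.

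Kupferman et al.~\cite{KLVY} and Raju et al.~\cite{RET} study Boolean
specifications and environments with a \emph{known} bound on the number of
states. Asta and Avni~\cite{AA} assume a given finite list of opponents. Closest
to our work, Raju et al.\ show that if no prefix is fatal, then the controller
wins by trying the candidate environments in turn. This is identification by
enumeration~\cite{Gold}, which we use as well. It does not suffice for three or
more values, since a candidate may predict the whole play correctly and still
hide a better value. K\v{r}et\'insk\'y et al.~\cite{KPR} learn under a sure
parity constraint, for mean payoff in an observable Markov decision process
whose graph is known.

Our definition adapts asymptotic optimality, which has been studied for
discounted rewards in countable classes of environments, without a worst-case
constraint~\cite{LH,LLOH}. Restrictions to forgiving opponents appear in
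repeated games~\cite{GS} and in goal-oriented communication~\cite{GJS}. We are
not aware of an earlier decision procedure for learning environments of
unbounded size under worst-case guarantees, or of an earlier transfer theorem
of our kind.

We borrow three further ideas. Letting one player suggest moves to the other
comes from obliging games~\cite{CHL}, although here the environment makes the
suggestions. Environments that cooperate after a move the controller never
makes are standard in regret minimization~\cite{HPR}. The timeout in our
computable strategy is a version of the restart rule of Esparza and
Grande~\cite{EG}.

\section{Preliminaries}\label{sec:prelim}

We assume familiarity with $\omega$-regular games~\cite{GTW}. In particular, one
of the players has a finite-state winning strategy in each such game. From
probability theory~\cite{Kal}, we use the Borel--Cantelli lemma, the convergence
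of bounded supermartingales, L\'evy's upward theorem, and the approximation of
Borel sets by closed subsets.

\paragraph{Robust Linear Temporal Logic.}
An rLTL formula $\varphi$ assigns to each infinite word a value in
$\B=\{0000<0001<0011<0111<1111\}$. We need only the following
facts~\cite{TN,NNZ}. The formula $\Always p$ has value $1111$, $0111$, $0011$,
or $0001$ if $p$ holds always, almost always, infinitely often, or at least
once, whichever applies first. Otherwise it has value $0000$. The formula
$\Event q$ has value $1111$ if $q$ occurs, and $0000$ otherwise. Disjunction is
the maximum. Negation maps $1111$ to $0000$ and all other values to $1111$. A
formula without implications has value $1111$ exactly if it is true when read
as an LTL formula. Finally, for each $b\in\B$, one can construct a deterministic
parity automaton $\mathcal C^b$ for the words of value at least $b$, with
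$2^{2^{O(|\varphi|)}}$ states and $2^{O(|\varphi|)}$ colors.

\paragraph{rLTL Games.}
An rLTL game consists of a formula $\varphi$ and a finite labelled arena
$\mathcal A$ with an initial vertex and without dead ends. Player~0 is the
controller and Player~1 is the environment. As in~\cite{NNZ}, we work in the
reachable part of the product of $\mathcal A$ with all $\mathcal C^b$, whose
initial vertex we call $v_I$. It carries colorings $\Omega_b$ such that an
infinite path $\rho$ has value $\Val(\rho)\ge b$ if and only if the largest
$\Omega_b$-color seen infinitely often is even. Plays start in $v_I$, and
$\rho_{\le n}$ is the prefix of $\rho$ with $n$ moves. Strategies of Player~0
are deterministic unless we call them randomized.

\paragraph{Adaptive Strategies.}
Let $\val(v)$ be the largest value that Player~0 can enforce from $v$. A
strategy is \emph{adaptive} if it enforces $\val(v)$ from every play prefix
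ending in $v$, for all $v$. A finite-state adaptive strategy $\sad$ can be
computed in time $|\mathcal A|^{O(1)}2^{2^{O(|\varphi|)}}$~\cite{NNZ}.

A move of Player~0 is \emph{bad} if it lowers $\val$. Adaptive strategies make
no such moves, and \emph{we delete them from the arena}. Every vertex keeps a
successor, and $\val$ never decreases along the remaining edges. A play $\rho$
is \emph{sound} if $\Val(\rho)\ge\val(v)$ for every $v$ on $\rho$. We write
$\Sound$ for the set of sound plays.

\begin{remark}\label{rem:adaptive}
If all plays consistent with $\sigma$ are sound, then $\sigma$ becomes adaptive
when we let it agree with $\sad$ on all prefixes that are not consistent with
$\sigma$. This does not change its plays.
\end{remark}

Let $\tp(v)$ be the largest value of an infinite path from $v$. It never
increases along edges, and every vertex has a successor with the same $\tp$. A
move is \emph{$b$-hopeful} unless it leads from a vertex with $\tp\ge b$ to one
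with $\tp<b$. A strategy is $b$-hopeful if all its moves are. Replacing the
other moves of a strategy by fixed $b$-hopeful ones preserves all its plays of
value at least $b$, and it preserves finite memory.

\paragraph{Environments.}
An \emph{environment} $\tau$ is a randomized strategy of Player~1. We write
$\Pr^{\sigma,\tau}_{\p}$ for the distribution of plays that $\sigma$ and $\tau$
generate after the prefix $\p$, and omit $\p$ if it is $v_I$. A
\emph{transducer} is a deterministic finite-state environment.

A \emph{hidden-state environment} has a finite set $M$ of states and an initial
distribution on $M$. If $v$ belongs to Player~1, the configuration following
$(v,m)$ is drawn from a distribution that depends on $(v,m)$. If Player~0 moves
from $v$ to $v'$, the next state is drawn from a distribution that depends on
$(v,m,v')$. Probabilities are arbitrary reals, and Player~0 sees only the
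vertices. Conditioning on the prefix turns this into an environment in the
above sense. Transducers are a special case.

Fix for every $v$ an ultimately periodic path from $v$ of value $\tp(v)$. An
environment \emph{cooperates} by moving along this path, and by switching to the
path of the new vertex whenever Player~0 leaves it. Cooperation needs finite
memory and never lowers $\tp$. It lets Player~0 obtain $\tp(v)$ whenever the
current vertex is $v$.

\section{Learning Strategies}\label{sec:learning}

We first show what strongly adaptive strategies miss. We then define learning
strategies, show that they need not exist, and decide when they do.

\subsection{Motivating Example}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,thick]
\node[pz,label=left:$\{p\}$] (a0) at (0,0) {0};
\node[po,label=above:$\{p\}$] (a1) at (1.5,.9) {1};
\node[po,label=below:$\{p\}$] (a2) at (1.5,-.9) {2};
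\node[po,label=right:$\emptyset$] (a3) at (3,0) {3};
\path[<->] (a0) edge (a1) edge (a2);
\path[->] (a1) edge (a3) (a2) edge (a3) (a3) edge (a0);
\node[pz,label=below:$\{p\}$] (b0) at (5.5,0) {0};
\node[po,label=below:$\emptyset$] (b1) at (7,0) {1};
\node[po,label=below:$\{q\}$] (b2) at (8.5,0) {2};
\path[<->] (b0) edge (b1);
\path[->] (b0) edge[loop above] () (b1) edge (b2) (b2) edge[loop above] ();
\end{tikzpicture}
\caption{Left: learning needs infinite memory (initial vertex 3). Right:
learning is impossible (initial vertex 1). Circles belong to Player~0.}
\label{fig}
\end{figure}

Consider $\Always p$ in the left arena of Fig.~\ref{fig}. A play has value
$0111$ if it visits vertex~3 finitely often, and $0011$ otherwise. The best
enforceable value is $0011$ after every prefix. So neither player can make a
bad move, and every strategy is strongly adaptive in the sense of~\cite{NNZ}.

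For an ultimately periodic word $w\in\{1,2\}^\omega$, let $\tau_w$ be the
transducer that returns to vertex~0 if the $n$-th choice of Player~0 is $w_n$,
and moves to vertex~3 otherwise. A controller that knows $w$ obtains $0111$. So
does a controller that enumerates the ultimately periodic words and tries the
next one after each visit to vertex~3. No finite-state strategy achieves this
for all $w$. Indeed, its choices are ultimately periodic if Player~1 always
moves to vertex~3, and $w$ may be their complement.

\subsection{Definitions}

The \emph{chance} of the value $b$ against $\tau$ after a prefix $\p$ is
\[
\ch^\tau_b(\p)=\sup_\pi\ \Pr\nolimits^{\pi,\tau}_{\p}[\Val\ge b],
\]
where the \emph{competitor} $\pi$ ranges over all strategies of Player~0 in the
arena without bad moves. We say that $b$ \emph{remains attainable} on a play
$\rho$ if $\ch^\tau_b(\rho_{\le n})$ does not converge to~$0$. We write
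$\fch^\tau_b$ for the supremum over finite-state competitors.

\begin{remark}
Allowing only adaptive competitors does not change $\ch^\tau_b$. Given $\pi$ and
a closed set $K\subseteq\{\Val\ge b\}$, follow $\pi$ until the play leaves $K$
or reaches a vertex with $\val\ge b$, and use $\sad$ on all other prefixes. This
strategy is adaptive and obtains $b$ with probability at least
$\Pr^{\pi,\tau}_{\p}[K]$.
\end{remark}

\begin{definition}
A \emph{requirement} $R=(g,S)$ consists of a map $g\colon\B\to\B$ and an
$\omega$-regular set $S\subseteq\Sound$. A play $\rho$ \emph{meets} $R$ against
$\tau$ if $\rho\in S$ and $\Val(\rho)\ge g(b)$ for every $b$ that remains
attainable on $\rho$.
\end{definition}

The central case is $\Ropt=(\id,\Sound)$. If $v$ lies on $\rho$, then $\val(v)$
remains attainable. So $\rho$ meets $\Ropt$ exactly if no value above
$\Val(\rho)$ remains attainable. Other maps $g$ express weaker guarantees, and
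other sets $S$ add constraints.

\begin{definition}[Learning Strategies]
A \emph{learning strategy} for $R=(g,S)$ and a class $\mathcal T$ of environments
is an adaptive strategy such that all plays consistent with it are in $S$, and
its play against each $\tau\in\mathcal T$ meets $R$ almost surely. With $\fch$
in place of $\ch$, we speak of a learning strategy \emph{relative to
finite-state competitors}. We call $R$ \emph{feasible} if there is a learning
strategy for $R$ and the class of all transducers.
\end{definition}

On prefixes consistent with a transducer, $\ch$ and $\fch$ coincide, because a
nonempty $\omega$-regular set contains an ultimately periodic word.

\subsection{Existence of Learning Strategies}

Consider $\Always p\vee\Event q$ in the right arena of Fig.~\ref{fig}. Player~0
enforces $0111$ by staying at vertex~0. Each move to vertex~1 asks the
environment for $q$, which would yield $1111$. A single request costs nothing,
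but infinitely many refused requests yield only $0011$. So Player~0 must stop
asking, and some transducer would have granted the next request. We record the
general form of this argument.

\begin{lemma}\label{lem:requests}
Let $\tau$ be a transducer and $c\in\B$. Designate as \emph{requests} some moves
of Player~0 that lead to vertices with $\tp>c$. Suppose that a play consistent
with $\tau$ has value $c$ if it contains finitely many requests, and a smaller
value otherwise. Suppose also that every prefix consistent with $\tau$ extends
to plays of both kinds. Then $\Ropt$ is not feasible.
\end{lemma}
\begin{proof}
Let $\rho$ be the play of a learning strategy against $\tau$. As $c$ remains
attainable, $\rho$ has value $c$ and contains no request after some step $n$.
Let $\tau'$ behave like $\tau$ until a request is made after step $n$, and
cooperate from then on. This transducer produces the same play $\rho$, but now a
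value above $c$ remains attainable.\qed
\end{proof}

\begin{problem}
Given an rLTL game and a requirement, decide whether the requirement is
feasible and, if so, construct a learning strategy.
\end{problem}

\subsection{Computing Learning Strategies}

Fix $R=(g,S)$. Our strategies have one \emph{advisor} for each truth value and
an \emph{arbiter}. The advisors use infinite memory to search for a way of
obtaining their value. The arbiter is finite-state and decides whose advice to
take. We proceed as follows.
\begin{enumerate}
\item We define a finite game in which Player~1 also plays the advisors.
\item If Player~1 wins it, we construct transducers that prevent learning.
\item If Player~0 wins it, we use the winning strategy as the arbiter.
\item We supply the advisors with suitable plans to try.
\end{enumerate}

\paragraph{Step 1.}
The \emph{advice game} $\mathcal H(R)$ is played in rounds from $v_I$. At a
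vertex $v$, Player~1 first announces, for each $b\in\B$, either \emph{pass} or a
successor $a_b$ of $v$ with $\tp(a_b)\ge b$. Then the owner of $v$ moves to any
successor. The round \emph{follows} $b$ if $b$ is not passed and, in case $v$
belongs to Player~0, the move is to $a_b$. A play of $\mathcal H(R)$ with vertex
sequence $\rho$ is
\begin{itemize}
\item \emph{honest} if $\Val(\rho)\ge b$ for every $b$ that is followed in all
but finitely many rounds, and
\item \emph{served} if $\rho\in S$ and $\Val(\rho)\ge g(b)$ for every $b$ that is
passed only finitely often.
\end{itemize}
Player~0 wins if the play is served or is not honest. This is an
$\omega$-regular game on a finite graph. Intuitively, an advisor passes when it
gives up its current plan, and it is honest if it delivers its value when it is
obeyed forever.

\paragraph{Step 2.}
A finite-state winning strategy of Player~1 describes a transducer, together
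with advice on how to do better against it. As in Lemma~\ref{lem:requests}, we
modify this transducer so that it rewards the moves that the controller has
stopped making.

\begin{lemma}\label{lem:lose}
Suppose that Player~1 wins $\mathcal H(R)$. For every randomized strategy
$\sigma$ and every $\varepsilon>0$, there is a transducer against which the play
of $\sigma$ meets $R$ with probability less than $\varepsilon$.
\end{lemma}

\paragraph{Step 3.}
A \emph{$b$-trial} from a prefix $\p$ consists of a $b$-hopeful strategy $\pi$
and a set $F$ of proper extensions of $\p$. We require that every play that
continues $\p$ according to $\pi$ and has no prefix in $F$ has value at least
$b$. The trial \emph{fails} at the first prefix in $F$. A \emph{$b$-plan}
assigns a $b$-trial to every prefix.

Plans are executed in \emph{batches}. A batch that begins at a prefix with $n$
vertices consists of $n$ trials of the plan, each starting where the previous
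one failed. It is \emph{exhausted} when the last trial fails.

The advisor for $b$ has an infinite list of $b$-plans, in which each entry
occurs infinitely often. It begins with a batch of the first plan. Once the
current vertex has $\tp<b$, it passes forever. Until then, it acts as follows.
\begin{itemize}
\item If the batch has just been exhausted, it passes. At the next prefix, it
begins a batch of the next plan in the list.
\item Otherwise, it announces the move of the current trial or, at a vertex of
Player~1, a fixed successor with $\tp\ge b$.
\item If Player~0 does not make the announced move, the batch is
\emph{dropped}. A new batch of the \emph{same} plan begins at the resulting
prefix.
\end{itemize}
Thus, the advisor never abandons a plan because its advice was ignored.

Now let Player~0 win $\mathcal H(R)$, and take a finite-state winning strategy
as the arbiter. The \emph{composed strategy} runs the advisors, gives their
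announcements to the arbiter, and makes the arbiter's moves. On prefixes that
are not consistent with this behavior, it agrees with $\sad$.

\begin{lemma}\label{lem:arbiter}
The composed strategy is adaptive, and every play $\rho$ consistent with it is
in $S$. If $\tp\ge b$ along $\rho$ and some plan in the list for $b$ has only
finitely many exhausted batches on $\rho$, then $\Val(\rho)\ge g(b)$.
\end{lemma}
\begin{proof}
Together with the announcements, $\rho$ is a play of $\mathcal H(R)$ consistent
with the arbiter. Suppose that almost all rounds follow $b$. Then eventually no
batch for $b$ is dropped or exhausted. So some $b$-trial is followed forever
without failing, and $\Val(\rho)\ge b$. Hence, the play is honest. As the arbiter
wins, it is served. This gives $\rho\in S$, and adaptivity by
Remark~\ref{rem:adaptive}.

If $\tp\ge b$ along $\rho$, then every pass advances the list for $b$. With
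infinitely many passes, every plan in the list would have infinitely many
exhausted batches. So $b$ is passed finitely often, and $\Val(\rho)\ge g(b)$.\qed
\end{proof}

\paragraph{Step 4.}
Batches grow longer over time. So a plan whose trials succeed with probability
bounded away from zero is almost surely exhausted only finitely often. For a
countable class, we take one plan per environment. The hidden-state environments
form an uncountable class, and for them we enumerate controllers with timeouts
instead.

\begin{lemma}\label{lem:countable}
If Player~0 wins $\mathcal H(R)$, then for every countable class of environments
there are lists of plans that make the composed strategy a learning strategy for
$R$ and this class.
\end{lemma}

\begin{lemma}\label{lem:hidden}
If Player~0 wins $\mathcal H(R)$, then there are computable lists of plans that
make the composed strategy a learning strategy for $R$ and all hidden-state
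environments, relative to finite-state competitors.
\end{lemma}

Together, these lemmas yield our main result.

\begin{theorem}\label{thm:main}
For every rLTL game and every requirement $R$, the following are equivalent.
\begin{enumerate}
\item[(a)] $R$ is feasible.
\item[(b)] For some $\varepsilon>0$, some randomized strategy meets $R$ with
probability at least $\varepsilon$ against every transducer.
\item[(c)] Player~0 wins $\mathcal H(R)$.
\item[(d)] For every countable class of environments, there is a learning
strategy for $R$ and this class.
\item[(e)] There is a computable learning strategy for $R$ and all hidden-state
environments, relative to finite-state competitors.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly, (a) implies (b). Determinacy and Lemma~\ref{lem:lose} show that (b)
implies (c). By Lemmas~\ref{lem:countable} and~\ref{lem:hidden}, (c) implies (d)
and (e). Each of these implies (a), since the transducers form a countable class
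of hidden-state environments for which $\ch$ and $\fch$ coincide.\qed
\end{proof}

For instance, (d) applies to the class of all computable environments, whose
state spaces may be infinite. The proof uses only that there are finitely many
values and that each set $\{\Val\ge b\}$ is $\omega$-regular. So the theorem holds
for all payoffs with these two properties.

We state the complexity for two choices of $S$. Let $\Hope$ be the set of sound
plays in which no move of Player~0 lowers $\tp$. Section~\ref{sec:forgiving}
explains its role.

\begin{theorem}\label{thm:complexity}
Let $S\in\{\Sound,\Hope\}$. Given an rLTL game, one can compute in time
$|\mathcal A|^{O(1)}2^{2^{O(|\varphi|)}}$ all maps $g$ for which $(g,S)$ is
feasible, and for each of them a program for a strategy as in
Theorem~\ref{thm:main}(e). Deciding whether $(\id,S)$ is feasible is
2EXPTIME-complete.
\end{theorem}

\section{Learnable Specifications}\label{sec:formulas}

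The advice game also tells us for which formulas the arena does not matter. Let
$\mathcal C$ be the product of the automata $\mathcal C^b$. A \emph{loop} is the
set $L$ of states that some run of $\mathcal C$ visits infinitely often. It
determines the value $\Val(L)$ of the word read.

\begin{definition}
A \emph{dilemma} consists of loops $L'\subseteq L$ and a loop $L''$ that is
reachable from $L$, such that $\Val(L)<\Val(L')<\Val(L'')$.
\end{definition}

In a dilemma, the middle value requires staying within $L'$. Searching for the
high value may lead through all of $L$, which yields the low value.

\begin{theorem}\label{thm:dilemma}
The requirement $\Ropt$ is feasible in every game with formula $\varphi$ if and
only if $\mathcal C$ has no dilemma.
\end{theorem}

\begin{corollary}\label{cor}
If $\varphi$ takes at most two values, or if $\varphi=\Always p$, then all
statements of Theorem~\ref{thm:main} hold for $\Ropt$ in every arena.
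\end{corollary}

This covers every LTL specification, by eliminating implications and prefixing
the formula with $\neg\neg$.

\section{Forgiving Environments}\label{sec:forgiving}

Optimality in the limit has a known weakness~\cite{LH}: a controller can achieve
it by making better values unattainable. In the game without a strongly adaptive
strategy in~\cite[Fig.~3]{NNZ}, for example, Player~0 meets $\Ropt$ by moving at
once to a region where no improvement is possible. We therefore also consider a
benchmark that depends only on the environment.

\begin{definition}
An environment $\tau$ is \emph{$b$-forgiving} if there is a $\delta>0$ such that
$\ch^\tau_b(\p)\ge\delta$ for every prefix $\p$ that is possible under $\tau$ and
in which all moves of Player~0 are $b$-hopeful. The \emph{recoverable value}
$\rec(\tau)$ is the largest $b$ for which $\tau$ is $b$-forgiving.
\end{definition}

A $b$-forgiving environment keeps $b$ attainable after any finite number of wrong
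guesses. It need not do so after a move that visibly rules out $b$ in the arena.
Hence, the controller gains nothing by making such a move.

\begin{theorem}\label{thm:forgiving}
For every rLTL game, the following are equivalent, and deciding them is
2EXPTIME-complete.
\begin{enumerate}
\item[(a)] Some randomized strategy almost surely obtains at least $\rec(\tau)$
against every transducer $\tau$.
\item[(b)] The requirement $(\id,\Hope)$ is feasible.
\item[(c)] For every countable class $\mathcal T$, some adaptive strategy almost
surely obtains at least $\rec(\tau)$ against every $\tau\in\mathcal T$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

Whether a worst-case optimal controller can learn all finite-state environments
in the limit is decided by a single finite game, at the asymptotic cost of LTL
synthesis. Deterministic finite-state environments already exhibit every
obstruction to learning a countable class, and randomization does not help the
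controller. All conflicts between exploration and guarantees are resolved by a
finite-state arbiter, which works with any honest advisors.

Our guarantees come without a rate of convergence, and our advisors search by
enumeration. A natural next step is to combine the arbiter with efficient
learning algorithms for restricted classes of environments.

\appendix

\section{Winning Strategies of Player 1}\label{app:graph}

Three proofs use the following construction. Suppose that Player~1 wins
$\mathcal H(R)$, and fix a finite-state winning strategy. Its moves in the arena
form a transducer $\tau_0$.

Let $D$ be the finite graph whose nodes are the reachable pairs of a vertex and a
memory state at the start of a round. Each node determines the announcements of
that round. A node of Player~1 has one outgoing edge, and a node of Player~0 has
one for each move in the arena. We identify plays consistent with $\tau_0$ with
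infinite paths from the initial node of $D$. \emph{Each of them is honest and not
served.} Let $I(\rho)$ be the set of edges of $D$ that $\rho$ uses infinitely
often.

\begin{lemma}\label{lem:advice}
Let $\rho$ be a play in $D$ on which $b$ is passed finitely often. Let $\p$ be
any prefix in $D$ that ends in a node visited infinitely often by $\rho$. Suppose
that after $\p$, the environment $\tau$ behaves like $\tau_0$ until Player~0
takes an edge outside $I(\rho)$, and then cooperates. Then $\ch_b^\tau(\p)=1$.
\end{lemma}
\begin{proof}
As long as only edges in $I(\rho)$ are used after $\p$, the current node is
visited infinitely often by $\rho$, so it does not pass $b$. Let Player~0 follow
the announcements $a_b$. If the play stays in $I(\rho)$, its value is at least
$b$ by honesty. Otherwise, consider the first edge outside $I(\rho)$. It is a
move of Player~0, because nodes of Player~1 have only one outgoing edge. So it
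leads to a vertex with $\tp\ge b$, from which $\tau$ cooperates.\qed
\end{proof}

We will modify $\tau_0$ so that certain moves of Player~0 \emph{trigger}
cooperation. The following observation compares the resulting distributions.

\begin{remark}\label{rem:trigger}
Let $\tau$ behave like $\tau_0$ until a trigger occurs. For every randomized
$\sigma$, the measures $\Pr^{\sigma,\tau}$ and $\Pr^{\sigma,\tau_0}$ agree on all
prefixes without a trigger. Hence, they agree on all Borel sets of plays without
a trigger.
\end{remark}

\section{Proof of Lemma~\ref{lem:lose}}

Under $\Pr^{\sigma,\tau_0}$, the set $I(\rho)$ is a random variable with finitely
many values. For a prefix $\p$ in $D$, let $J(\p)$ be a most likely value of
$I(\rho)$ given $\p$, chosen arbitrarily if $\p$ has probability zero. Say that
$\rho$ is \emph{settled at $n$} if $J(\rho_{\le n})=I(\rho)$ and $\rho$ uses only
edges in $I(\rho)$ after step $n$. By L\'evy's theorem, almost every play is
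settled at all large $n$. So we can fix an $n$ at which the play is settled with
probability greater than $1-\varepsilon$.

Let $\tau$ behave like $\tau_0$ and store the prefix $\p$ formed by the first $n$
moves. Afterwards, a move of Player~0 outside $J(\p)$ triggers cooperation. This
is a transducer. Plays settled at $n$ contain no trigger, so by
Remark~\ref{rem:trigger} they have probability greater than $1-\varepsilon$
against $\tau$ as well.

Let $\rho$ be such a play. It is not served. So either $\rho\notin S$, or some
$b$ with $\Val(\rho)<g(b)$ is passed finitely often. In the second case,
Lemma~\ref{lem:advice} gives $\ch^\tau_b(\rho_{\le m})=1$ for all $m\ge n$. In
both cases, $\rho$ does not meet $R$ against $\tau$.\qed

\section{Proof of Lemma~\ref{lem:countable}}

We begin with an estimate that is also used in the next proof.

\begin{lemma}\label{lem:batches}
Fix an environment and a plan in the list of an advisor, and \emph{mark} some of
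the histories at which a trial of this plan fails. Histories may include hidden
states. Suppose that from every history, the plan's trial, when run with its own
strategy, ends in a marked failure with probability at most $1-\delta$, where
$\delta>0$. Then, under the composed strategy, almost surely only finitely many
batches of the plan are exhausted with all their failures marked.
\end{lemma}
\begin{proof}
Condition on the history at which a trial starts. Under the composed strategy,
the trial can fail only if it has not been dropped, that is, only if Player~0
has made the moves of the trial. Each continuation leading to a marked failure
is therefore at most as likely as under the trial's own strategy. So a marked
failure has conditional probability at most $1-\delta$.

The advisor begins at most one batch at the prefix with $n$ vertices. The
probability that it belongs to our plan and ends with $n$ marked failures is at
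most $(1-\delta)^n$. The claim follows by Borel--Cantelli.\qed
\end{proof}

Now let $\mathcal T$ be countable and, without loss of generality, nonempty. For
$\tau\in\mathcal T$ and $b\in\B$, we define a $b$-plan $P_{\tau,b}$. Let $\p$ be a
prefix and $c=\ch^\tau_b(\p)$. If $c=0$, take any trial that fails after one
move. Otherwise, choose a $b$-hopeful $\pi$ with
$\Pr^{\pi,\tau}_{\p}[\Val\ge b]>c/2$, and a closed set $K\subseteq\{\Val\ge b\}$
with $\Pr^{\pi,\tau}_{\p}[K]\ge c/2$. Let $F$ contain the proper extensions of
$\p$ that are not prefixes of plays in $K$. As $K$ is closed, $(\pi,F)$ is a
$b$-trial. It fails with probability at most $1-c/2$. The list for $b$ contains
each $P_{\tau,b}$ infinitely often.

Let $\sigma$ be the composed strategy, fix $\tau$ and $b$, and put
$X_n=\ch^\tau_b(\rho_{\le n})$. If Player~0 moves at $\p$, then
$\ch^\tau_b(\p)\ge\ch^\tau_b(\p v)$ for every successor $v$. If Player~1 moves,
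then combining nearly optimal competitors for the successors gives
\[
\ch^\tau_b(\p)\ \ge\ \sum_v\tau(\p)(v)\,\ch^\tau_b(\p v).
\]
So $(X_n)$ is a bounded supermartingale under $\Pr^{\sigma,\tau}$, and it
converges almost surely.

For a rational $\varepsilon\in(0,1)$, mark the failures of those trials of
$P_{\tau,b}$ that started at a prefix with chance at least $\varepsilon$.
Lemma~\ref{lem:batches} applies with $\delta=\varepsilon/2$. Almost surely, its
conclusion holds for all such $\varepsilon$ and $(X_n)$ converges.

Consider such a play, and suppose that $b$ remains attainable on it. Then
eventually $X_n\ge\varepsilon$ for some rational $\varepsilon\in(0,1)$. Hence,
$\tp\ge b$ along the play, and only finitely many batches of $P_{\tau,b}$ are
exhausted. Lemma~\ref{lem:arbiter} gives $\Val(\rho)\ge g(b)$, as well as the
other properties of a learning strategy.\qed

\section{Proof of Lemma~\ref{lem:hidden}}

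\paragraph{The plans.}
Fix $b$. A \emph{test} $(\pi,c,\ell)$ consists of a $b$-hopeful finite-state
strategy $\pi$, an even color $c$ of $\Omega_b$, and a number $\ell\ge1$. It
starts $\pi$ afresh at the current vertex and counts steps from there. It fails
as soon as one of the following happens:
\begin{itemize}
\item a color above $c$ occurs at a step $j\ge\ell$, or
\item for some $j\ge\ell$, the color $c$ has not occurred in the steps
$j,\ldots,2j$.
\end{itemize}
If a test never fails, the play has value at least $b$. A \emph{script} is a
finite sequence of tests, each started when the previous one fails. It fails when
its last test does. Every nonempty script is a $b$-plan. We take an effective
list in which each nonempty script occurs infinitely often. The composed strategy
$\sigma$ is then computable.

\paragraph{Live configurations.}
Fix a hidden-state environment $\tau$. A configuration $(v,m)$ is \emph{live} if
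some finite-state strategy obtains at least $b$ from it with positive
probability, and \emph{dead} otherwise. If $(v,m)$ is live, then $\tp(v)\ge b$.
Every possible successor of a dead configuration is dead. Otherwise, Player~0
could make the corresponding move and then start the successor's strategy.

From a live configuration, some test has a positive probability of never failing.
To see this, take a $b$-hopeful finite-state witness $\pi$. With $\tau$, it induces
a finite Markov chain. With positive probability, this chain enters a bottom
strongly connected component whose largest color $c$ is even. Inside it, the
probability of avoiding $c$ for $j$ steps decreases exponentially in $j$. By
Borel--Cantelli, almost every run that enters the component satisfies the test
$(\pi,c,\ell)$ for some $\ell$. So one $\ell$ works with positive probability.

\paragraph{One script for all configurations.}
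Call a script \emph{good} for a configuration if, started there, it has a
positive probability of either never failing or failing in a dead configuration.
Appending tests preserves this property, since dead configurations stay dead.

Start with any nonempty script. If it is not good for some configuration $x$,
then from $x$ it fails in some live configuration $y$ with positive probability.
Appending a test for $y$ as above makes it good for $x$. There are finitely many
configurations, so we arrive at a script $P$ that is good for all of them. Hence,
there is a $\delta>0$ such that, from every configuration, $P$ fails in a live
configuration with probability at most $1-\delta$.

Let $L_n$ be the event that the configuration after $n$ moves is live. These
events decrease, up to null sets, to $L=\bigcap_nL_n$. Mark the failures of $P$ in
live configurations. On $L$, all failures of $P$ are marked and $\tp\ge b$
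throughout. Lemmas~\ref{lem:batches} and~\ref{lem:arbiter} therefore give
\begin{equation}\label{eq:live}
\Pr\nolimits^{\sigma,\tau}\bigl[L\cap\{\Val<g(b)\}\bigr]=0 .
\end{equation}

\paragraph{From hidden states to chances.}
The conditional distribution of the hidden state given a prefix does not depend
on the strategy of Player~0. A finite-state competitor has chance zero from a dead
configuration. So for $k\le n$, almost surely
\[
\fch^\tau_b(\rho_{\le n})\ \le\ \Pr[L_n\mid\rho_{\le n}]\ \le\
\Pr[L_k\mid\rho_{\le n}] .
\]
Let $n\to\infty$, using L\'evy's theorem, and then let $k\to\infty$. We obtain
\[
\limsup_n\ \fch^\tau_b(\rho_{\le n})\ \le\ \Pr[L\mid\rho]
\]
almost surely. The event $\{\Val<g(b)\}$ is determined by $\rho$. By
(\ref{eq:live}), the right-hand side is almost surely zero on this event. Thus,
almost surely, $\Val(\rho)\ge g(b)$ or $\fch^\tau_b(\rho_{\le n})\to0$. The other
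properties of a learning strategy follow from Lemma~\ref{lem:arbiter}.\qed

\section{Proof of Theorem~\ref{thm:complexity}}

\paragraph{Upper bound.}
There are $5^5$ maps $g$, so it suffices to treat one. The product arena, $\val$,
and $\sad$ are computed within the stated bound as in~\cite{NNZ}. Computing $\tp$
amounts to emptiness tests for parity automata. With five announcements per round,
the graph of $\mathcal H(g,S)$ is polynomial in the product arena. We add a bit
that records whether Player~0 has lowered $\tp$.

Color each round with this bit, the five colors $\Omega_b(v)$, the value
$\val(v)$, and the sets of passed and followed truth values. As $\val$ never
decreases, the winner depends only on the set of round colors seen infinitely
often. So we have a Muller game with $k=2^{O(|\varphi|)}$ colors.

Latest appearance records~\cite{GTW} turn it into a parity game that is larger by
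a factor of $2^{O(k\log k)}$ and has $O(k)$ colors. Padding it to at least
$2^{\Theta(k)}$ vertices, we may assume that the number of colors is less than the
logarithm of the number $n$ of vertices. Such games are solved in time
$O(n^5)$, and a winning strategy is found in polynomial time~\cite{CJKLS}. This
decides feasibility by Theorem~\ref{thm:main} and yields the arbiter. The program
consists of the tables just computed and the fixed advisor routine from the proof
of Lemma~\ref{lem:hidden}.

\paragraph{Lower bound.}
Solving LTL games is 2EXPTIME-hard~\cite{Ros}. Take such a game with a formula
$\psi$ that has no implications and does not mention $p$ or $q$. Replace each
vertex $v$ by five vertices, with the edges
\[
v^{\mathrm{in}}\to v^{\mathrm{stay}}\to v^{\mathrm{out}},\qquad
v^{\mathrm{in}}\to v^{\mathrm{ask}}\to v^{\mathrm{out}},\qquad
v^{\mathrm{ask}}\to v^{q}.
\]
For every original edge $(v,w)$, add edges from $v^{\mathrm{out}}$ and $v^q$ to
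$w^{\mathrm{in}}$. Player~0 owns $v^{\mathrm{in}}$ and $v^{\mathrm{stay}}$,
Player~1 owns $v^{\mathrm{ask}}$, and the owner of $v$ owns the other two. All
five inherit the label of $v$. All except $v^{\mathrm{ask}}$ also carry $p$, and
only $v^q$ carries $q$. The initial vertex is a fresh copy of $v^{\mathrm{in}}$
without $p$, where $v$ is the original initial vertex.

Obtain $\psi'$ from $\psi$ by tripling every next operator. By induction on
formulas, $\psi'$ holds on a word with every letter tripled exactly if $\psi$
holds on the original word. Reading $\psi'$ as an rLTL formula, let
\[
\varphi=\neg\neg\psi'\ \vee\ \Always p\ \vee\ \Event q .
\]

If Player~0 wins the LTL game, then $\val(v_I)=1111$. All plays of $\sad$ then
have value $1111$ and lie in $\Hope$, so both requirements are feasible.

Otherwise, let $\tau$ follow a finite-state winning strategy of Player~1 and
never move to a vertex $v^q$. Call the moves $v^{\mathrm{in}}\to v^{\mathrm{ask}}$
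requests. Plays consistent with $\tau$ have value $0111$ if they contain finitely
many requests, and $0011$ otherwise. Player~0 can enforce $0111$ everywhere by
making no requests. So no move after a prefix consistent with $\tau$ is bad.
Every request leads to a vertex with $\tp=1111$. By Lemma~\ref{lem:requests},
$(\id,\Sound)$ is not feasible. Neither is $(\id,\Hope)$, as
$\Hope\subseteq\Sound$.\qed

\section{Proofs of Theorem~\ref{thm:dilemma} and Corollary~\ref{cor}}

\paragraph{A dilemma prevents learning.}
Let $L,L',L''$ be a dilemma and $s\in L'$. Choose a word $x$ that leads
$\mathcal C$ to $s$. Choose nonempty words $u$ and $y$ that lead from $s$ to $s$
and visit exactly the states in $L'$ and $L$, respectively. Choose an ultimately
periodic word $z$ whose run from $s$ has the loop $L''$.

The arena begins with a path spelling $x$, followed by a path $U$ spelling $u$.
At the end of $U$, Player~0 either returns to the start of $U$ or makes a request
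by entering a path $Y$ spelling $y$. At the end of $Y$, Player~1 either returns to
the start of $U$ or enters a lasso spelling $z$.

Let $\tau$ always return to $U$. Its plays have value $\Val(L')$ if there are
finitely many requests, and $\Val(L)$ otherwise. Making no requests enforces
$\Val(L')$. So $\val=\Val(L')$ outside the lasso, and no move is bad. Requests lead
to vertices with $\tp=\Val(L'')$. By Lemma~\ref{lem:requests}, $\Ropt$ is not
feasible.

\paragraph{Only a dilemma prevents learning.}
Suppose that $\Ropt$ is not feasible in some game with formula $\varphi$. By
Theorem~\ref{thm:main}, we have the graph $D$ of Appendix~\ref{app:graph}. Let $Z$
be a bottom strongly connected component of $D$. The function $\val$ is constant
on $Z$. Let $\rho$ be a play that visits all nodes of $Z$ infinitely often. Let
$\rho'$ have the maximal value among the plays that enter $Z$.

Following $\sad$ from $Z$ stays in $Z$. So $\Val(\rho')$ is at least the value of
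$\val$ on $Z$, and $\rho'$ is sound. As $\rho'$ is not served, some
$b>\Val(\rho')$ is passed finitely often on it. Hence, a node of $Z$ has
$\tp\ge b$. From its vertex, the arena has a path $\rho''$ with
$\Val(\rho'')>\Val(\rho')$.

The play $\rho$ is not served either. If it is not sound, then
$\Val(\rho)<\Val(\rho')$. If it is sound, then some $b>\Val(\rho)$ is passed at no
node of $Z$. Following $a_b$ within $Z$ gives a play of value at least $b$, by
honesty. So again $\Val(\rho)<\Val(\rho')$. The sets of states of $\mathcal C$ that
$\rho$, $\rho'$, and $\rho''$ visit infinitely often form a dilemma.\qed

\paragraph{The corollary.}
A dilemma needs three values. For $\Always p$, it would give words with
\[
\Val(x(uy)^\omega)<\Val(xu^\omega)<\Val(xz).
\]
If the middle value is $0001$, then $p$ occurs in $x$. If it is $0011$, then $p$
occurs in $u$. Both contradict the first inequality. If it is $0111$, then $p$
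fails somewhere in $x$, which contradicts the second.\qed

\section{Proof of Theorem~\ref{thm:forgiving}}

Assume (b). By Theorem~\ref{thm:main}, there is a learning strategy for
$(\id,\Hope)$ and $\mathcal T$. In its plays, every move of Player~0 is $b$-hopeful
for all $b$. So against $\tau\in\mathcal T$, the value $\rec(\tau)$ almost surely
remains attainable and is therefore obtained. This gives (c), which implies (a).

Now assume that (b) fails, and let $\sigma$ be a randomized strategy. Take $D$ and
$\tau_0$ as in Appendix~\ref{app:graph}. For a prefix $\p$ in $D$ and a set $I$ of
edges, define a transducer $\tau[\p,I]$. It behaves like $\tau_0$, but cooperation
is triggered when Player~0 deviates from $\p$, or takes an edge outside $I$ after
$\p$.

\emph{Claim.} For every play $\rho$ in $D$, there are $\p$, $I$, and
$b>\Val(\rho)$ such that $\rho$ contains no trigger and $\tau[\p,I]$ is
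$b$-forgiving.

Call a prefix \emph{relevant} if it is consistent with $\tau[\p,I]$ and all moves
of Player~0 in it are $b$-hopeful. It suffices to show that $b$ has chance~$1$ at
all relevant prefixes without a trigger. Indeed, these prefixes then end in
vertices with $\tp\ge b$. Both $b$-hopeful moves and cooperation preserve this, so
the chance is also~$1$ at relevant prefixes with a trigger. Since $\rho$ is not
served, one of three cases applies.
\begin{enumerate}
\item A move of Player~0 on $\rho$ lowers $\tp$ from some value $b$. Then
$\Val(\rho)<b$. Let $\p$ be the prefix of $\rho$ that ends with this move, and let
$I$ contain all edges. The relevant prefixes without a trigger are proper prefixes
of $\p$. From them, Player~0 follows $\p$ up to the last move, and replaces that
move by one that preserves $\tp$. This triggers cooperation and yields $b$.
\item The play is not sound. Let $\p$ be a prefix of $\rho$ that ends in a vertex
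with $b=\val(v)>\Val(\rho)$, and let $I$ contain all edges. Player~0 obtains $b$ by
completing $\p$, if necessary, and then using $\sad$.
\item Some $b>\Val(\rho)$ is passed finitely often. Let $I=I(\rho)$, and let $\p$
be a prefix of $\rho$ after which only edges in $I$ are used. Every extension of
$\p$ in $D$ without a trigger ends in a node that $\rho$ visits infinitely often.
So Player~0 obtains $b$ by completing $\p$, if necessary, and applying
Lemma~\ref{lem:advice}.
\end{enumerate}
This proves the claim.

There are only countably many triples $(\p,I,b)$. So for one of them, $\tau[\p,I]$
is $b$-forgiving, and the plays without a trigger and with value below $b$ have
positive probability under $\Pr^{\sigma,\tau_0}$. By Remark~\ref{rem:trigger}, they
have the same probability against $\tau[\p,I]$. Hence, (a) fails. The complexity
follows from Theorem~\ref{thm:complexity}.\qed

\end{document}
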